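# Minimax Rates for the Common Effect in the Heterogeneous and Functional Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The heterogeneous and functional Cox model treats a population as a mixture of at most $K$ latent subgroups, each with its own baseline hazard. A covariate effect $\beta$ shared by the subgroups is known to be root-$n$ estimable at a fixed regular parameter value. In this paper, we determine the minimax rate for $\beta$ when the covariate is continuous, covariates and coefficients are bounded, baseline hazards are bounded away from zero and infinity, and censoring is independent. The upper bounds take the distribution of the covariates and examination times as known. For $K\ge2$, small nonzero effects make the rate slower than root-$n$, and the exponent is governed by the time of the first examination. The rate is $n^{-1/(4K-2)}$ for interval-censored data whose first examination is bounded away from time zero, $n^{-3/10}$ if that time has a density bounded above and below near zero, and $n^{-5/14}$ for right-censored data. All three are cases of one formula, which follows from matching bounds at every effect size above $n^{-1/2}$. We also show that near a homogeneous model with unit baseline hazard and fixed nonzero effects, the local minimax constant grows at least exponentially in $K$.

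**Keywords:** Interval-censored data; Latent class model; Minimax lower bound; Moment matching; Subgroup analysis.

## 1 Introduction

Mixtures of Cox models are a standard way to allow for unobserved subgroups in failure time studies (Rosen and Tanner, 1999; Fei et al., 2024; Talafha, 2025). Their simplest parameter is a covariate effect $\beta$ that is common to all subgroups. It carries no subgroup label, so one might expect it to escape the usual difficulties of mixture estimation. This paper shows that it does not, and finds the order of the loss.

Our main interest is in interval-censored data, where each subject is examined at a few times and one learns only between which examinations the failure occurred. In the homogeneous Cox model, this type of censoring leaves the root-$n$ rate for regression coefficients intact (Huang, 1996; Zeng et al., 2016). With latent subgroups, we will see that it costs a power of $n$.

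The model considered here is that of Lou et al. (2026). It has subgroup-specific baseline hazards, subgroup-specific effects of scalar and functional covariates, and a common effect. Those authors proved that a sieve maximum likelihood estimator of the scalar effects is root-$n$ asymptotically normal when the number of subgroups is known. They also proved that the estimator of the common effect remains consistent when this number is chosen by BIC. Both results concern a fixed true parameter. They leave open what accuracy any method can guarantee over the parameter space.

Two lines of earlier work bear on this question. The first concerns parametric finite mixtures. Heinrich and Kahn (2018) showed that a $K$-point mixing distribution has minimax rate $n^{-1/(4K-2)}$. Wu and Yang (2020), building on Lindsay (1989), estimated the common variance of a Gaussian mixture at the rate $n^{-1/(2K)}$. For recent refinements, see Bui (2026) and Le et al. (2026). The slow rates in this theory come from components that merge, and neither an unknown baseline function nor censoring is involved.

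The second line concerns frailty models with a single baseline hazard. A positive stable frailty rescales the regression coefficient (Hougaard, 1986), and a finite frailty mean restores identification (Elbers and Ridder, 1982). Honoré (1990) and Horowitz (1999) estimated the scale from very early failures. Information bounds and rates were studied by Hahn (1994), Ishwaran (1996) and Ridder and Woutersen (2003), and Liu (2026) discusses identification under more general heterogeneity. To our knowledge, no minimax rate is available when each of $K$ subgroups has its own unknown baseline, under either right or interval censoring.

We obtain such rates for a continuous covariate, bounded covariates and coefficients, baseline hazards bounded above and below, and independent censoring. The upper bounds also assume a known design distribution. We give the minimax risk, up to constants, for effects of every size $b\ge n^{-1/2}$. If the first examination is bounded away from time zero, it is
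$$\min\{b,\ n^{-1/2}b^{2-2K}\}.$$
The worst case is then $n^{-1/(4K-2)}$, even if the subgroups are known in number and have well separated, analytic baselines. If examinations can occur arbitrarily early, $K-1$ further regimes appear, and the worst-case exponent stops depending on $K$ once $K$ is large enough. We also give an explicit lower bound, exponential in $K$, for effects that are fixed rather than small.

Several of our tools are classical. The lower bounds use moment matching, as in Heinrich and Kahn (2018) and Wu and Yang (2020). The upper bounds use minimum distance estimation (Yatracos, 1985), early failures, the stable frailty representation, and one-sided Hermite interpolation (Karlin and Studden, 1966). The main new step is a construction that matches a different number of moments on each time scale while keeping the subgroup proportions fixed and the hazards bounded.

Section 2 describes the model and an estimator. The main results are stated in Section 3 and illustrated in Section 4, and Section 5 discusses their scope. Conditions and proofs are given in Appendices A and B.

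## 2 Minimum Distance Estimation

### 2.1 Model and Observation Schemes

Suppose that $n$ independent subjects are followed, with time scaled so that the study ends at 1. A generic subject has a failure time $T$, a scalar covariate $W$, a covariate vector $Z$, a functional covariate $X(\cdot)$ and a latent label $G\in\{1,\ldots,K\}$, where $K\ge2$. The label is independent of the covariates, and $\mathbb P(G=k)=\omega_k$. Given $G=k$, the cumulative hazard is
$$
\Lambda_k(t)\exp\Big\{W\beta+Z^\top\alpha_k+\int_0^1X(s)\gamma_k(s)\,ds\Big\}. \tag{1}
$$
Any further covariates with common effects can be placed in $Z$. Write $V=(Z,X)$ and $\zeta_k=(\alpha_k,\gamma_k)$, viewed as elements of $\mathbb R^p\times L_2[0,1]$. The survival function given the covariates is then
$$
S_\theta(t)=\sum_{k=1}^K\omega_k\exp\{-\Lambda_k(t)e^{W\beta+\langle V,\zeta_k\rangle}\}.
$$

Fix $M\ge2$. The parameter space $\Theta_K$ consists of all $\theta=(\beta,\{\omega_k,\zeta_k,\Lambda_k\}_{k=1}^K)$ such that
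$$
|\beta|\le M,\qquad \|\zeta_k\|\le M,\qquad \Lambda_k(t)=\int_0^t\lambda_k(s)\,ds,\qquad M^{-1}\le\lambda_k\le M .
$$
Zero weights are allowed, so $K$ is only an upper bound on the number of subgroups.

Fix also $u\in(0,1]$. We consider three observation schemes, indexed by a number $\kappa\in[1,\infty]$.

- **(a) Right censoring, $\kappa=1$.** One observes $\min(T,C^*)$ and $I(T\le C^*)$, where $u\le C^*\le1$.
- **(b) Interval censoring with early examinations, $1<\kappa<\infty$.** Each subject has a finite, positive number of examinations in $(0,1]$. One observes their times and the interval containing $T$. The first examination time $U$ satisfies $M^{-1}t^{\kappa-1}\le\mathbb P(U\le t)\le Mt^{\kappa-1}$ for $0<t\le1$.
- **(c) Interval censoring with a delayed first examination, $\kappa=\infty$.** The data are as in (b), but $U\ge u$.

Schemes (b) and (c) include current status data and place no restriction on the later examinations. Throughout, $c$ and $C$ denote positive constants depending only on $(M,u,K,\kappa)$, and $\asymp$ means equality up to such constants.

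### 2.2 Two Families of Estimating Functions

Let $P_\theta$ be the law of one observation and $\mathbb P_n$ the empirical measure. Given a family $\mathcal F$ of functions and an interval $\mathcal I\subset(0,M]$, a minimum distance estimator is a parameter $\widehat\theta$ that minimizes
$$
\sup_{f\in\mathcal F}|\mathbb P_nf-P_\theta f| \tag{2}
$$
to within $1/n$ over $\{\theta\in\Theta_K:\beta\in\mathcal I\}$.

Let $\pi(w\mid V)$ be the conditional density of $W$. Let $\phi$ be a fixed infinitely differentiable probability density with compact support in $(0,1)$.

The first family uses early failures and is available when $\kappa<\infty$. For $0<h\le u$, put $Y_h=I(T\le h)$ under (a) and $Y_h=I(T\le U\le h)$ under (b), and define
$$
\mathcal F_{j,h}=\big\{f_l=(-1)^l\phi^{(l)}(W)\,Y_h/\pi(W\mid V):\ 0\le l\le j\big\}.
$$
For small $h$, the probability of an early failure is a rapidly converging series in $e^{\beta w},e^{2\beta w},\ldots$. A differential operator of order $j$ in $w$ removes the first $j$ terms when it is built from the correct $\beta$.

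The second family uses the bound on the number of subgroups. Here we put $U=u$ under (a). Let $\mathbf x_\theta$ be the vector with coordinates $x_k=\Lambda_k(U)e^{\langle V,\zeta_k\rangle}$, and define
$$
\mathcal F^*=\big\{f_\theta=g(W;\beta,\mathbf x_\theta)\,I(T>U)/\pi(W\mid V):\ \theta\in\Theta_K,\ \beta>0\big\},
$$
where $g$ is constructed in Lemma 2 of Appendix B. Multiplying $\beta$ by $\rho<1$ has the same effect as adding a positive stable frailty. That frailty puts mass of order $1-\rho$ far from the $K$ points $x_k$, and $g$ is designed to detect this mass.

### 2.3 A Two-Stage Procedure

The better family depends on the size of the effect. For $b>0$, define
$$
r_{n,0}(b)=b,\qquad r_{n,j}(b)=b\,(nb^{2j})^{-j/(2j+\kappa)}\ \ (1\le j<K),\qquad r_{n,K}(b)=n^{-1/2}b^{2-2K},
$$
and
$$
r_n(b)=\min_{0\le j\le K}r_{n,j}(b). \tag{3}
$$
The terms with $1\le j<K$ are omitted when $\kappa=\infty$, and $r_n(0)=0$. The procedure uses two constants, $C_0\ge1$ and $h_0\le u$, which are specified in Appendix B.3.

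**Step 1.** On the first half of the sample, let $\widetilde\beta$ be the average of $-\phi'(W)I(T\le U)/\pi(W\mid V)$, with $U=u$ under (a). This is an average derivative estimator (Stoker, 1986). If $\widetilde\beta=0$, report $\widehat\beta=0$. If $\widetilde\beta<0$, replace $W$ by $-W$ below and reverse the sign of the final answer.

**Step 2.** Put $b=\min(2C_0|\widetilde\beta|,M)$ and $\mathcal I=[b/(4C_0^2),b]$. Let $j$ attain the minimum in (3).

**Step 3.** If $j=0$, report $\widehat\beta=b$. Otherwise, report the $\beta$-component of the minimum distance estimator computed from the second half of the sample. Use $\mathcal F^*$ if $j=K$. Use $\mathcal F_{j,h}$ with $h=h_0(nb^{2j})^{-1/(2j+\kappa)}$ if $1\le j<K$.

## 3 Asymptotic Properties

The conditions are listed in Appendix A. Condition C1 requires bounded covariates and a conditional density of $W$ that is bounded below. Condition C2 requires independent censoring under one of the three schemes. Condition C3, which is used only for upper bounds, says that the design distribution is known. All infima below are over arbitrary estimators, so the lower bounds cover every data-driven choice of the number of subgroups.

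**Theorem 1.** *Let $K\ge2$ and assume Conditions C1–C3. For all $n\ge2$ and $n^{-1/2}\le b\le M$,*
$$
\inf_{\check\beta}\ \sup_{\theta\in\Theta_K:\ b/2\le|\beta|\le b}\mathbb E_\theta|\check\beta-\beta|\asymp r_n(b).
$$
*Moreover, the estimator of Section 2.3, which does not require knowledge of $b$, satisfies*
$$
\mathbb E_\theta|\widehat\beta-\beta|\le C\{r_n(|\beta|)+n^{-1/2}\}\qquad\text{for every }\theta\in\Theta_K .
$$

The statistic in Step 1 recovers the sign of $\beta$ whenever $\sqrt n|\beta|\to\infty$. Under scheme (c), however, Theorem 1 shows that the worst-case relative error stays bounded away from zero as long as $b\le n^{-1/(4K-2)}$. Over this wide range, an effect can be highly significant while its size cannot be estimated consistently in relative terms.

We next take the worst case over the effect size. Let $k_\kappa$ be the smallest positive integer $k$ with $2k(k-1)\ge\kappa$, and put $k_\infty=\infty$.

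**Theorem 2.** *Let $K\ge2$, assume Conditions C1–C3, and put $k=\min(K,k_\kappa)$. Then*
$$
\inf_{\check\beta}\ \sup_{\theta\in\Theta_K}\mathbb E_\theta|\check\beta-\beta|\asymp n^{-e},\qquad
e=\frac{\kappa+2k(k-1)}{(4k-2)\kappa+4k(k-1)},
$$
*where $e=1/(4K-2)$ if $\kappa=\infty$. In addition, the following hold.*

*(i) If $\kappa<\infty$, the rate with $k=k_\kappa$ is also the minimax rate over $\bigcup_K\Theta_K$.*

*(ii) If $\kappa=\infty$, the lower bound remains valid when $\zeta_k=0$ and the weights and baselines are known to be one of two sets that do not depend on $n$. Each set has exactly $K$ subgroups, weights at least $4^{1-K}$, and baselines that are analytic on $[u,1]$ and satisfy $|\Lambda_k(t)-\Lambda_{k'}(t)|\ge ct$ for $k\ne k'$.*

Theorem 2 does not conflict with the pointwise results of Lou et al. (2026). It shows that their root-$n$ rate cannot be made uniform over $\Theta_K$ by any estimator, and it identifies the best uniform rate.

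The exponent $1/(4K-2)$ is the same as that of Heinrich and Kahn (2018), but the situation is different. The target here is a parameter shared by all subgroups, and by part (ii) the subgroups need not merge.

The hardest cases above have small effects. Our last result shows that there is also a price at fixed effects. Consider a homogeneous functional Cox model with $\Lambda(t)=t$ and coefficients $(\beta_0,\zeta_0)$, where $0<|\beta_0|\le M$ and $\|\zeta_0\|\le M$. Let $\mathcal N_\epsilon$ be the set of $\theta\in\Theta_K$ for which $|\beta-\beta_0|$, $\max_k\|\zeta_k-\zeta_0\|$ and $\max_k\|\lambda_k-1\|_\infty$ are at most $\epsilon$. Put $\xi=W\beta_0+\langle V,\zeta_0\rangle$ and
$$
\mathcal E_K=\inf_{\deg P\le 2K-2}\big[\mathbb E\{\xi-P(e^\xi)\}^2\big]^{1/2},
$$
where the infimum is over polynomials.

**Theorem 3.** *Let $K\ge2$, and assume Condition C2 and bounded covariates. For every $\epsilon>0$,*
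$$
\liminf_{n\to\infty}\sqrt n\,\inf_{\check\beta}\ \sup_{\theta\in\mathcal N_\epsilon}\mathbb E_\theta|\check\beta-\beta|\ \ge\ \frac{|\beta_0|}{5\,\mathcal E_K},
$$
*with the right side read as $\infty$ if $\mathcal E_K=0$. If $\xi$ lies in an interval of length $\ell>0$ and $q=\tanh(\ell/4)$, then*
$$
\frac1{\mathcal E_K}\ \ge\ \frac{(2K-1)(1-q)}{2\,q^{2K-1}} .
$$

The bound holds even for failure times observed exactly on $[0,1]$. Its proof rescales the whole linear predictor. The same bound therefore applies to any linear functional of $\alpha_k$ or $\gamma_k$, with $|\beta_0|$ replaced by the absolute value of that functional at $\zeta_0$.

## 4 Some Examples

Table 1 evaluates the exponent in Theorem 2. For $1\le\kappa\le4$, it equals $(\kappa+4)/(6\kappa+8)$ for every $K\ge2$, so only the step from one subgroup to two affects the rate.

**Table 1.** Minimax exponent $e$ for the common effect.

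| Observation scheme | $\kappa$ | $K=2$ | $K=3$ | $K=4$ | $K=5$ |
|---|---|---|---|---|---|
| Right censoring | 1 | 5/14 | 5/14 | 5/14 | 5/14 |
| $\mathbb P(U\le t)\asymp t$ | 2 | 3/10 | 3/10 | 3/10 | 3/10 |
| $\mathbb P(U\le t)\asymp t^5$ | 6 | 5/22 | 3/14 | 3/14 | 3/14 |
| $\mathbb P(U\le t)\asymp t^{19}$ | 20 | 3/16 | 1/7 | 11/82 | 11/82 |
| $U\ge u$ | $\infty$ | 1/6 | 1/10 | 1/14 | 1/18 |

A study with a fixed schedule of visits belongs to the last row. The proof of the lower bound allows $T$ to be seen exactly after the first examination, so adding later visits cannot improve the exponent. A single examination at a uniformly distributed time, by contrast, gives $3/10$ for every $K\ge2$.

To illustrate Theorem 3, suppose that the hazard ratio between the most and least exposed covariate profiles is at most 10, so that $q\le0.5195$. The local minimax risk divided by $|\beta_0|$ is then asymptotically at least $6/\sqrt n$, $32/\sqrt n$ and $156/\sqrt n$ for $K=3$, $4$ and $5$. Selecting one subgroup by BIC may give the precision of the homogeneous fit at the homogeneous model itself. It cannot beat these bounds uniformly in any neighborhood of that model.

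## 5 Discussion and Concluding Remarks

We have found the minimax rate for the common effect in model (1), locally in the effect size and globally, under the conditions of Appendix A. The lower bounds also apply to interval estimation. For the two hypotheses in Appendix B.2, a confidence interval with 95% coverage under both must contain both values of $\beta$ with probability at least 0.4. Its length is then at least $c\,r_n(b)$.

The results have several limitations. The estimator of Section 2 uses the design distribution and serves to show that the lower bounds are sharp. We do not know whether the sieve maximum likelihood estimator attains the same rates. The least favorable models in Theorems 1 and 2 have $\zeta_k=0$, and strong effects of other continuous covariates may restore the root-$n$ rate locally. When $\kappa<\infty$, the least favorable hazards are bounded but change quickly near time zero, so a uniform smoothness assumption at the origin could alter those exponents. Finally, Theorem 3 is a lower bound only, and the minimax rates for $\alpha_k$ and $\gamma_k$ remain open.

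## Appendix A: Regularity Conditions

**C1.** $\|V\|\le M$. Given $V$, the covariate $W$ takes values in $[-1,1]$ and has a density $\pi(w\mid V)\ge M^{-1}$ there.

**C2.** The data follow scheme (a), (b) or (c). The censoring or examination times are independent of $(T,G,W,V)$.

**C3.** The distribution of the covariates and of the censoring or examination times is known.

The lower bounds use only C2 and the boundedness of the covariates, and they hold whether or not the design distribution is known.

## Appendix B: Proofs

Throughout, $m=2K-1$, which is odd and at least 3.

### B.1 A Pair of Models

Let $c_i=(-1)^i2^{1-m}\binom mi$ for $0\le i\le m$. There are $K$ even indices, whose $c_i$ sum to $1$, and $K$ odd indices, whose $c_i$ sum to $-1$. For $v=(v_1,\ldots,v_m)$, put $v_0=0$ and $\mu_j(v)=\sum_ic_iv_i^j$.

If $v_i=si$ with $s\ne0$, the finite difference identities give
$$
\mu_1(v)=\cdots=\mu_{m-1}(v)=0,\qquad \mu_m(v)=-m!\,2^{1-m}s^m .
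$$
The Jacobian $(jc_iv_i^{j-1})_{1\le j,i\le m}$ is a rescaled Vandermonde matrix and is nonsingular at such a point. Since $m$ is odd, we obtain the following fact.

**(V)** *Every vector $(0,\ldots,0,z)$ with $z\ne0$ is the value of $(\mu_1,\ldots,\mu_m)$ at a point where the Jacobian is nonsingular and $v_0,\ldots,v_m$ are distinct.*

Take coefficients $(\beta_0,\zeta_0)$, a number $\eta\in(0,1)$ and functions $a(t)=(a_1(t),\ldots,a_m(t))$, with $a_0=0$. Put $\Lambda_i(t)=t\{1+a_i(t)\}$, and define two models.

- The model $\theta$ has the even indices as subgroups, with weights $|c_i|$, baselines $\Lambda_i$ and coefficients $(\beta_0,\zeta_0)$.
- The model $\theta'$ has the odd indices as subgroups, with weights $|c_i|$, baselines $\Lambda_i$ and coefficients $(1-\eta)(\beta_0,\zeta_0)$.

Write $y=\exp\{W\beta_0+\langle V,\zeta_0\rangle\}$, which lies in a compact subset of $(0,\infty)$. Since $\sum_ic_i=0$,
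$$
D(t):=S_\theta(t)-S_{\theta'}(t)=tye^{-ty}\{A(t,a,y)+\eta B(t,a,\eta,y)\}, \tag{4}
$$
where $a=a(t)$ and
$$
A=-\sum_ic_ia_i\int_0^1e^{-sta_iy}\,ds=\sum_{j\ge1}\frac{(-1)^j}{j!}(ty)^{j-1}\mu_j(a), \tag{5}
$$
$$
B=\log y\sum_{i\ \mathrm{odd}}c_i(1+a_i)\int_0^1y^{-s\eta}\exp\{ty-t(1+a_i)y^{1-s\eta}\}\,ds .
$$
Here $A$ comes from $\sum_ic_ie^{-t(1+a_i)y}$, and $\eta B$ comes from replacing $y$ by $y^{1-\eta}$ in the odd terms. Both are analytic for $y>0$. Also, $B=0$ at $y=1$, and $B(t,0,0,y)=-\log y$.

In the lower bound proofs, put $U=0$ under scheme (a). Consider a richer observation that reports $T$ exactly if $U<T\le1$ and otherwise reports whether $T\le U$ or $T>1$. The actual data are a function of this observation, the covariates and the censoring or examination times. Hence the chi-square divergence of $P_{\theta'}$ from $P_\theta$ satisfies
$$
\chi^2\le\mathbb E\left[\frac{D(U)^2}{1-S_\theta(U)}+\int_U^1\frac{D'(t)^2}{-S_\theta'(t)}\,dt+\frac{D(1)^2}{S_\theta(1)}\right], \tag{6}
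$$
where the first term is zero if $U=0$. The bound with $U=0$ is valid under every scheme.

If $n\chi^2\le\log2$, the divergence between the $n$-fold products is $(1+\chi^2)^n-1\le1$, so their total variation distance is at most $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then gives, for every estimator,
$$
\max\{\mathbb E_\theta|\check\beta-\beta_0|,\ \mathbb E_{\theta'}|\check\beta-(1-\eta)\beta_0|\}\ge\eta|\beta_0|/4. \tag{7}
$$

### B.2 Proof of the Lower Bound in Theorem 1

Take $\beta_0=b$ and $\zeta_0=0$, so that $|y-1|\le Cb$. We choose $a(t)$ to cancel as many Taylor coefficients of $A+\eta B$ at $y=1$ as the time $t$ permits.

*Step 1: the equations.* By (5), the coefficient of $(y-1)^l$ in $A$ is $t^lA_l(t,a)$, where
$$
A_l(t,a)=\sum_{j\ge l+1}\frac{(-1)^j}{j!}\binom{j-1}{l}t^{j-1-l}\mu_j(a).
$$
Let $B_l(t,a,\eta)$ be the corresponding coefficient in $B$. Then $B_0=0$ and $B_l(t,0,0)=(-1)^l/l$ for $l\ge1$.

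Let $\varepsilon\le1/2$ be a small constant, to be fixed below, and let $0<\eta<\varepsilon$. For $1\le l\le m-1$ and $0\le t\le1$, put
$$
\sigma_l(t)=\min(\varepsilon,\eta t^{-l}),\qquad t_l=(\eta/\varepsilon)^{1/l}<1 .
$$
We solve
$$
A_0(t,a)=0,\qquad A_l(t,a)+\sigma_l(t)B_l(t,a,\eta)=0\quad(1\le l\le m-1). \tag{8}
$$

*Step 2: existence of a solution.* Put $\delta=\sigma_{m-1}^{1/m}$ and $q_l=\sigma_l/\sigma_{m-1}$. Then $q_l\in[0,1]$ because $t\le1$, and $q_{m-1}=1$. Substitute $a=\delta v$ and divide the $l$th equation by $\delta^{l+1}$. By the homogeneity of $\mu_j$, the system becomes
$$
\frac{(-1)^{l+1}}{(l+1)!}\mu_{l+1}(v)+\delta R_l(t,\delta,v)+q_l\,\delta^{m-1-l}B_l(t,\delta v,\eta)=0,\qquad 0\le l\le m-1,
$$
where $R_l$ is analytic and the last term is absent for $l=0$.

Regard $t$, $\mathbf q=(q_1,\ldots,q_{m-2})$, $\delta$ and $\eta$ as free parameters. At $\delta=\eta=0$, the system does not involve $(t,\mathbf q)$ and reads
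$$
\mu_1(v)=\cdots=\mu_{m-1}(v)=0,\qquad \mu_m(v)=m!/(m-1).
$$
By (V), it has a solution $v^\circ$ with nonsingular Jacobian. The implicit function theorem and compactness give $\delta_0>0$ and an analytic solution $v(t,\mathbf q,\delta,\eta)$ on $[0,1]^{m-1}\times[0,\delta_0]^2$. This solution has bounded derivatives and satisfies $v=v^\circ+O(\delta+\eta)$.

If $\varepsilon^{1/m}\le\delta_0$, we obtain a Lipschitz solution of (8), namely
$$
a(t)=\delta(t)\,v\{t,\mathbf q(t),\delta(t),\eta\}.
$$
Since $|t\sigma_l'|\le l\sigma_l$ almost everywhere, we have $|t\delta'|\le\delta$ and $|tq_l'|\le m$. Therefore
$$
|a(t)|+|ta'(t)|\le C\delta(t)\le C\varepsilon^{1/m}, \tag{9}
$$
with $C$ independent of $\varepsilon$ and $\eta$. Fix $\varepsilon$ so small that the hazards $1+a_i+ta_i'$ lie in $[1/2,3/2]$. Then $\theta$ and $\theta'$ belong to $\Theta_K$, and both common effects lie in $[b/2,b]$.

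*Step 3: the size of $D$.* Let $\Phi(t,y)=A+\eta B$, evaluated at $a=a(t)$. By (8), its Taylor coefficient of order zero at $y=1$ vanishes. For $1\le l\le m-1$, its coefficient of order $l$ is
$$
(\eta-t^l\sigma_l)B_l=(\eta-\varepsilon t^l)\,I(t\le t_l)\,B_l .
$$
By (9), this quantity and $t$ times its $t$-derivative are bounded by $C\eta I(t\le t_l)$.

For the remainder, (5) gives
$$
\partial_y^mA=-(-t)^m\sum_ic_ia_i^{m+1}\int_0^1s^me^{-sta_iy}\,ds .
$$
Moreover, $t^m\delta^{m+1}\le t^{m-1}\sigma_{m-1}\le\eta$. Together with (9), this shows that $|\partial_y^m\Phi|+|t\,\partial_t\partial_y^m\Phi|\le C\eta$. Taylor's formula in $y$ and (4) now yield
$$
|D(t)|/t+|D'(t)|\le C\eta\Big\{b^m+\sum_{l=1}^{m-1}b^lI(t\le t_l)\Big\}.
$$

We have $1-S_\theta(t)\ge ct$, $-S_\theta'(t)\ge c$ and $S_\theta(1)\ge c$. Also,
$$
U\,I(U\le t_l)+\int_U^1I(t\le t_l)\,dt=t_l\,I(U\le t_l).
$$
Hence (6) gives
$$
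\chi^2\le C\eta^2\Big\{b^{2m}+\sum_{l=1}^{m-1}b^{2l}\,t_l\,\mathbb P(U\le t_l)\Big\}. \tag{10}
$$

*Step 4: the choice of $\eta$.* If $\kappa=\infty$ and $\eta<\varepsilon u^{m-1}$, then every $t_l$ is less than $u$, and the sum in (10) vanishes.

If $\kappa<\infty$, the $l$th summand is at most $Cb^{2l}\eta^{\kappa/l}$. We claim that for $l\ge K$,
$$
b^{2l}\eta^{\kappa/l}\le C\max\{b^{2m},\ b^{2K-2}\eta^{\kappa/(K-1)}\}.
$$
Suppose first that $\eta^\kappa\le b^{2K(K-1)}$. The left side is then at most $b^{2l+2K(K-1)/l}$, and this exponent is at least $2m$ because $(l-K)(l-K+1)\ge0$. In the opposite case, the ratio of the left side to the second term in the maximum is at most $b^{2(1-K/l)(l-K+1)}\le C$. This proves the claim. Thus
$$
n\chi^2\le C\Big\{nb^{4K-2}\eta^2+\sum_{j=1}^{K-1}nb^{2j}\eta^{2+\kappa/j}\Big\},
$$
with the sum omitted when $\kappa=\infty$.

By (3), each term in braces is at most 1 at $\eta=r_n(b)/b\le1$. Take $\eta=c_1r_n(b)/b$, where $c_1<\varepsilon u^{m-1}$ is a sufficiently small constant. Then $n\chi^2\le Cc_1^2\le\log2$, and (7) gives the lower bound $c_1r_n(b)/4$. ∎

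### B.3 Proof of the Upper Bound in Theorem 1

The suprema and approximate minimizers in (2) can be taken over countable dense subsets, so they are measurable. If the true $\beta$ lies in $\mathcal I$, the triangle inequality gives
$$
\sup_{f\in\mathcal F}|P_{\widehat\theta}f-P_\theta f|\le2\sup_{f\in\mathcal F}|\mathbb P_nf-P_\theta f|+1/n. \tag{11}
$$
For each family, we bound the left side from below and the right side from above. Put $\bar x=Me^{M^2}$, so that $cU\le x_k\le\bar xU$.

**Lemma 1.** *Let $\kappa<\infty$ and $j\ge1$. There is $h_0\le u$ such that, for $h\le h_0$ and all $\theta,\theta'\in\Theta_K$ with $0<\beta'\le\beta$,*
$$
\max_{f\in\mathcal F_{j,h}}|P_\theta f-P_{\theta'}f|\ge c\,h^\kappa\beta^{j-1}(\beta-\beta')-Ch^{\kappa+j}\beta^j .
$$
*Also, $\mathbb E_\theta\max_{f\in\mathcal F_{j,h}}|\mathbb P_nf-P_\theta f|\le C(h^\kappa/n)^{1/2}$. The constants depend on $j$ but not on $K$.*

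*Proof.* Under scheme (a), put $U=h$ in this proof. Then $\mathbb E\{UI(U\le h)\}\asymp h^\kappa$ under both schemes. Under (b), the lower bound follows by restricting to $sh<U\le h$ for a small constant $s$. In particular, $\mathbb E_\theta Y_h\le Ch^\kappa$, and the second assertion follows from a variance bound.

Define
$$
F_\theta(w)=\mathbb E\Big[I(U\le h)\sum_k\omega_k\{1-\exp(-x_ke^{\beta w})\}\Big]=\sum_{i\ge1}\nu_ie^{i\beta w}.
$$
Expanding the exponential shows that $\nu_1\ge ch^\kappa$ and $|\nu_i|\le C^ih^{\kappa+i-1}/i!$. Integration by parts gives $P_\theta f_l=\int\phi F_\theta^{(l)}$.

Let $Q(s)=\prod_{i=1}^j(s-i\beta)=\sum_{l=0}^jQ_ls^l$, whose coefficients are bounded. With $\nu_i'$ denoting the coefficients under $\theta'$,
$$
\sum_lQ_lP_{\theta'}f_l=\sum_{i\ge1}\nu_i'\,Q(i\beta')\int\phi(w)e^{i\beta'w}\,dw .
$$
We bound the terms as follows.

- For $i=1$, we have $|Q(\beta')|\ge(\beta-\beta')\beta^{j-1}$.
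- For $2\le i\le j$, we have $|Q(i\beta')|\le C(\beta-\beta')\beta^{j-1}$. These terms carry an extra factor $h$, so for small $h_0$ their total is at most half of the first term.
- For $i>j$, we have $|Q(i\beta')|\le(i\beta)^j$. These terms total at most $Ch^{\kappa+j}\beta^j$.

In the corresponding sum for $\theta$, only the terms with $i>j$ remain. Subtracting the two sums proves the first assertion. ∎

**Lemma 2.** *For $\beta\in(0,M]$, put $d=(e^\beta-1)/(2K)$. There are a constant $x^*\ge1$ and a function $g(w;\beta,\mathbf x)$, defined for $\mathbf x\in[0,\bar x]^K$ and vanishing for $w\notin[0,1]$, with the following properties. The function $g$ is bounded and is Lipschitz in $(\beta,\mathbf x)$ uniformly in $w$. The integral*
$$
J(x)=\int_0^1g(w;\beta,\mathbf x)\exp(-xe^{\beta w})\,dw
$$
*satisfies $J(x)\le d^m$ for all $x\ge0$, $J(x_k)=d^m$ for every $k$, and $J(x)\le d^m/2$ for $x\ge x^*$.*

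*Proof.* For $z\in[0,1]$, put
$$
y_0=1+zd,\qquad s(x)=\frac{1-e^{-dx}}d,\qquad H(s)=(1-ds)^{-y_0/d}.
$$
Then $H\{s(x)\}=e^{xy_0}$, and every derivative of $H$ is positive on $[0,1/d)$.

Let $P$ be the Hermite interpolating polynomial of $H$, of degree at most $m$, at the nodes $s(x_1),\ldots,s(x_K)$, each taken twice. Multiplicities are added when nodes coincide. For each $s\in[0,1/d)$, the remainder formula gives a point $\tilde s$ with
$$
H(s)-P(s)=\frac{H^{(2K)}(\tilde s)}{(2K)!}\prod_k\{s-s(x_k)\}^2\ge0 .
$$
Hence $e^{-xy_0}P\{s(x)\}\le1$ for all $x\ge0$, with equality at each $x_k$.

The functions $s(\cdot)$ and $H$ extend analytically to $d=0$, and $1-ds\ge e^{-d\bar x}$ on the convex hull of the nodes. By the Hermite–Genocchi formula, the divided differences of $H$ are integrals of its derivatives over that hull. The coefficients of $P$ are therefore smooth functions of $(d,z,\mathbf x)$ on the closed parameter box, which includes $d=0$. In particular, they are bounded. Since $0\le s(x)\le x$,
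$$
|e^{-xy_0}P\{s(x)\}|\le Ce^{-x}(1+x)^m\le1/2
$$
for all $x$ beyond some constant $x^*\ge1$.

Expanding in powers of $e^{-dx}$, we can write
$$
d^me^{-xy_0}P\{s(x)\}=\sum_{l=0}^m\psi_l(z)\,e^{-x\{1+(z+l)d\}},
$$
where each $\psi_l$ is smooth in $(d,z,\mathbf x)$ on the closed box. Integrate this identity against $\phi(z)\,dz$, and in the $l$th term substitute
$$
z+l=\varrho(w):=(e^{\beta w}-1)/d .
$$
The map $\varrho$ takes $[0,1]$ onto $[0,2K]$ and is smooth in $(\beta,w)\in[0,M]\times[0,1]$. The result is $J(x)$ for
$$
g(w;\beta,\mathbf x)=\varrho'(w)\sum_{l=0}^m(\phi\psi_l)\{\varrho(w)-l\}.
$$
The three properties of $J$ are preserved by averaging over $z$. Finally, $g$ is smooth on the closed box because $\phi$ vanishes near 0 and 1. ∎

**Lemma 3.** *For $\theta,\theta'\in\Theta_K$ with $0<\beta'<\beta$,*
$$
P_\theta f_\theta-P_{\theta'}f_\theta\ge c\,\beta^{2K-2}(\beta-\beta').
$$
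*Also, $\mathbb E_\theta\sup_{f\in\mathcal F^*}|\mathbb P_nf-P_\theta f|\le Cn^{-1/2}$ for every $\theta\in\Theta_K$.*

*Proof.* Conditioning on $(U,V)$ and using Lemma 2 gives $P_\theta f_\theta=d^m$.

Put $\rho=\beta'/\beta$. Let $(N_s)$ be an independent $\rho$-stable subordinator, so that $\mathbb Ee^{-yN_s}=e^{-sy^\rho}$. Write $x_k'$ for the coordinates of $\mathbf x_{\theta'}$. Given $(U,V)$, the quantity $\exp(-x_k'e^{\beta'w})$ is the expectation of $\exp(-N_{x_k'}e^{\beta w})$. With $J$ formed from $(\beta,\mathbf x_\theta)$, it follows that
$$
P_{\theta'}f_\theta=\sum_k\omega_k'\,\mathbb EJ(N_{x_k'})\le d^m\Big\{1-\tfrac12\sum_k\omega_k'\,\mathbb P(N_{x_k'}\ge x^*)\Big\}.
$$

Jumps of the subordinator larger than $x^*$ occur at the Poisson rate
$$
\frac{(x^*)^{-\rho}}{\Gamma(1-\rho)}=\frac{(1-\rho)(x^*)^{-\rho}}{\Gamma(2-\rho)}\ge\frac{1-\rho}{x^*}.
$$
Hence $\mathbb P(N_s\ge x^*)\ge cs(1-\rho)$ for $s\le\bar x$. Since $\mathbb Ex_k'\ge c\,\mathbb EU\ge c$ and $d\asymp\beta$, the first assertion follows.

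For the second assertion, we use the vector contraction inequality of Maurer (2016). It states that if $H_i:\mathbb R^r\to\mathbb R$ are $L$-Lipschitz and $z_i(\theta)\in\mathbb R^r$, then, for independent Rademacher signs,
$$
\mathbb E\sup_\theta\sum_i\epsilon_iH_i\{z_i(\theta)\}\le\sqrt2\,L\,\mathbb E\sup_\theta\sum_{i,l}\epsilon_{il}z_{il}(\theta).
$$
By Lemma 2 and C1, the value of $f_\theta$ at any observation is a uniformly Lipschitz function of the $2K+1$ numbers
$$
\beta,\qquad\langle V,\zeta_k\rangle,\qquad\Lambda_k(U)=\langle I_{[0,U]},\lambda_k\rangle_{L_2}.
$$
These numbers lie in a fixed box, and the function extends to $\mathbb R^{2K+1}$ with the same Lipschitz constant. Each number is an inner product of an observed element and a parameter, both of norm at most $M$. By the Cauchy–Schwarz inequality, each coordinate therefore contributes at most $M^2\sqrt n$ to the expectation on the right.

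Apply symmetrization and this inequality to $\pm(f-f^\circ)$, where $f^\circ$ is one fixed member of $\mathcal F^*$. Adding the variance bound for $f^\circ$ gives the claim. ∎

*The second stage.* Suppose that $\beta\in\mathcal I=[b/(4C_0^2),b]$. Using half of the sample changes only the constants. We apply the lemmas to the pair $(\theta,\widehat\theta)$, ordered by the size of the common effect.

If $j=0$, the error is at most $b$. If $j=K$, then (11) and Lemma 3 bound the risk by $Cn^{-1/2}b^{2-2K}$. If $1\le j<K$, then $nb^{2j}\ge1$ because $r_{n,j}(b)\le b$. Thus $h\le h_0$ and $nh^\kappa\ge c$, and (11) and Lemma 1 bound the risk by
$$
C\{bh^j+b^{1-j}(nh^\kappa)^{-1/2}\}\le C\,r_{n,j}(b).
$$
In all three cases the risk is at most $Cr_n(b)$. Negative effects are treated in the same way, since C1 is unchanged when $W$ is replaced by $-W$.

*The first stage.* Integration by parts gives $\mathbb E_\theta\widetilde\beta=\tau(\theta)\beta$, where
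$$
\tau(\theta)=\mathbb E\int\phi(w)\sum_k\omega_kx_ke^{\beta w}\exp(-x_ke^{\beta w})\,dw .
$$
Since $cU\le x_k\le\bar x$, there is a constant $C_0\ge1$, not depending on $K$, such that $\tau(\theta)\in[C_0^{-1},C_0]$. Let $\Delta=\widetilde\beta-\mathbb E_\theta\widetilde\beta$, so that $\mathbb E_\theta|\Delta|\le Cn^{-1/2}$.

On the event $|\Delta|\le|\beta|/(2C_0)$, the sign of $\widetilde\beta$ is correct and $|\beta|\le b\le4C_0^2|\beta|$. The conditional risk given the first half is then at most $Cr_n(b)$. This is at most $Cr_n(|\beta|)$ because $r_n(b)/b$ is nonincreasing.

On the complementary event, both $|\beta|$ and $|\widehat\beta|\le2C_0|\widetilde\beta|$ are at most $C|\Delta|$. Combining the two events gives
$$
\mathbb E_\theta|\widehat\beta-\beta|\le C\{r_n(|\beta|)+n^{-1/2}\}.
$$

Finally, (3) shows that $r_n(b)\ge cn^{-1/2}$ for $n^{-1/2}\le b\le M$, and that $r_n(b')\le Cr_n(b)$ for $b'\in[b/2,b]$. This completes the proof of Theorem 1. ∎

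### B.4 Proof of Theorem 2

By Theorem 1, it suffices to maximize $r_n(b)$ and to check that a maximizer lies in $[n^{-1/2},1]$.

Let $\kappa<\infty$. For $1\le k\le K$, define $b_k$ by
$$
n\,b_k^{\,4k-2+4k(k-1)/\kappa}=1 .
$$
Then $n^{-1/2}=b_1<\cdots<b_K<1$, and direct substitution gives
$$
r_{n,k-1}(b_k)=r_{n,k}(b_k)=b_k^{\,1+2k(k-1)/\kappa}. \tag{12}
$$
As a function of $\log b$, each $\log r_{n,j}$ is linear. Its slope is $1-2j^2/(2j+\kappa)$ for $0\le j<K$ and $2-2K$ for $j=K$. These slopes decrease with $j$, so $r_n=r_{n,j}$ on $[b_j,b_{j+1}]$, where $b_0=0$ and $b_{K+1}=\infty$.

For $1\le j<K$, the slope is positive exactly when $2j(j-1)<\kappa$. The maximum is therefore attained at $b_k$ with $k=\min(K,k_\kappa)$, and by (12) it equals $n^{-e}$.

If $\kappa=\infty$, then $r_n(b)=\min(b,n^{-1/2}b^{2-2K})$. Its maximum is $n^{-1/(4K-2)}$, attained at $b=n^{-1/(4K-2)}$.

For part (i), carry out the procedure with only the terms $r_{n,j}$, $0\le j\le k_\kappa$, of the early failure form, and minimize (2) over $\bigcup_K\Theta_K$. Lemma 1 and the first stage do not depend on $K$. The slope of the last term is nonpositive, so the worst case is again given by (12) with $k=k_\kappa$. The lower bound follows by restriction to $\Theta_{k_\kappa}$.

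For part (ii), take $b=n^{-1/(4K-2)}$ in Appendix B.2. Then $\eta=c_1$ is a constant, so the weights and baselines do not depend on $n$. The weights are at least $2^{1-m}=4^{1-K}$. On $[u,1]$ we have $\sigma_l(t)=\eta t^{-l}$, so the baselines are analytic there. For small $\varepsilon$, the numbers $v_0,\ldots,v_m$ stay close to the distinct numbers $v_0^\circ,\ldots,v_m^\circ$. Since $\delta(t)\ge\eta^{1/m}$, we obtain $|\Lambda_i(t)-\Lambda_{i'}(t)|\ge ct$ for $i\ne i'$. ∎

### B.5 Proof of Theorem 3

Use the pair of Appendix B.1 with the given $(\beta_0,\zeta_0)$, so that $y=e^\xi$. Fix $\mathcal E>\mathcal E_K$. Choose a polynomial $P(y)=\sum_{j=1}^mp_jy^{j-1}$ with $p_m\ne0$ and
$$
\mathbb E\{P(y)-\log y\}^2<\mathcal E^2 .
$$
By (V) and the inverse function theorem, there is a smooth curve $v(s)$, defined near $s=0$, such that
$$
\frac{(-1)^j}{j!}\mu_j\{v(s)\}=p_js^{m-j},\qquad1\le j\le m .
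$$

Fix $t_0\in(0,1)$, and put
$$
\bar t=\max(t,t_0),\qquad\delta=(\eta\,\bar t^{\,1-m})^{1/m},\qquad a(t)=\delta\,v(\delta\bar t).
$$
As $\eta\to0$, we have $|a|+|a'|=O(\eta^{1/m})$ uniformly in $t$, so both models eventually lie in $\mathcal N_\epsilon$. Moreover, $(-1)^j\mu_j(a)/j!=\eta p_j\bar t^{\,1-j}$ for $j\le m$.

The first $m$ terms of the series (5) therefore sum to $\eta P(yt/\bar t)$, and the rest is $O(\eta^{1+1/m})$. Also, $B=-\log y+O(\eta^{1/m})$. These estimates hold for the $t$-derivatives as well. By (4),
$$
D(t)=\eta\,tye^{-ty}\{P(yt/\bar t)-\log y\}+o(\eta),
$$
uniformly and together with the first derivative in $t$.

For $t<t_0$, the derivative of the main term is at most $C_P\eta$ in absolute value, where $C_P$ does not depend on $t_0$. In addition, $-S_\theta'(t)\to ye^{-ty}$ uniformly. Applying (6) with $U=0$ gives
$$
\limsup_{\eta\to0}\frac{\chi^2}{\eta^2}\le C_P't_0+\mathbb E\Big[\{P(y)-\log y\}^2\Big\{\int_0^1y(1-ty)^2e^{-ty}\,dt+y^2e^{-y}\Big\}\Big],
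$$
where $C_P'$ is also free of $t_0$. The last factor in braces equals $1-e^{-y}\le1$. For small $t_0$, the right side is thus less than $\mathcal E^2$.

Take $\eta=4/(5\mathcal E\sqrt n)$. For large $n$, we have $n\chi^2\le16/25<\log2$, and (7) gives the bound $|\beta_0|/(5\mathcal E\sqrt n)$. Letting $\mathcal E\downarrow\mathcal E_K$ proves the first assertion.

For the second assertion, note that $\{(1+q)/(1-q)\}^2=e^\ell$. An interval containing $y=e^\xi$ can therefore be parametrized as $y=y_*(1+2q\cos\vartheta+q^2)$, $0\le\vartheta\le\pi$, for some $y_*>0$. Then
$$
\log y=\log y_*+2\sum_{i\ge1}\frac{(-1)^{i-1}q^i}{i}\cos(i\vartheta),
$$
and $\cos(i\vartheta)$ is a polynomial of degree $i$ in $y$. Truncating the series after $i=2K-2$ gives
$$
\mathcal E_K\le\frac{2q^{2K-1}}{(2K-1)(1-q)}.
$$
∎
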